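\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[compress]{cite}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\id}{id}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prop}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf When Reduction Forces Weak Symmetry:\\ Mixing Products and Independently Actuated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
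\maketitle

\begin{abstract}
A symmetry shared by several uncoupled systems can be factored out of their joint dynamics, and the weak invariance of Welde and van Goor is enough for this purpose. In this work, we prove converses in which no group is assumed to act. First, if a product of smooth systems is topologically weakly mixing, then every smooth invariant foliation is generated, on an open dense set, by foliations of the individual subsystems and a finite-dimensional Lie algebra of weak symmetries shared by their local quotients. Second, suppose also that the state spaces are compact, and that a smooth output satisfies the observability rank condition on each subsystem for one known state of the others. Then generic classes of indistinguishable states are finite unions of orbits of a compact, shared weak symmetry group. Finally, for complete, strongly accessible agents with independent inputs, every closed equivalence relation preserved by the dynamics consists of individual quotients followed by the quotient by a shared weak symmetry. This determines the smallest exact model of such an agent's tracking problem that leaves the inputs unchanged. For the standard aerial vehicle, that model has dimension fifteen.
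\end{abstract}

\section{Introduction}

Many uses of symmetry in control concern several systems at once: a plant and its observer, a vehicle and its reference, or a team of robots. If one group acts compatibly on all of them, their joint dynamics descend to a smaller space. This is the origin of invariant error dynamics \cite{Barrau2017} and of reduced models for learning to track trajectories \cite{Welde2025}. It also explains why relative measurements leave some directions unobservable. Classically, the group must commute with the dynamics \cite{Grizzle1985}. Welde and van Goor \cite{WvG} introduced \textit{weak invariance}, in which the dynamics may also move the group by automorphisms, and showed that it yields a cascade whose driven part is group affine. With Link \cite{WLvG}, they extended it to control systems and factored a nine-dimensional weak symmetry out of the error dynamics of an aerial vehicle, whose classical symmetry has dimension four.

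That gain raises the question of whether a still weaker notion would give a still greater reduction. For a single system there is little structure to find, since any cascade projects onto its driving subsystem (\textit{cf.} \cite{Nijmeijer1985}). The question becomes substantial for \textit{joint} reductions, which discard information about a collection of systems that could not be discarded from any one member. The converse results we know of in control address other situations. Barrau and Bonnabel \cite{Barrau2017} characterize autonomous errors when the state space is a given Lie group and the error is its group difference. Van Goor and Mahony \cite{vanGoor2026} obtain a transitive action from a synchronous model, which exists only if the system generates a finite-dimensional Lie algebra. Zhao \textit{et al.} \cite{Zhao2026} study general relative states, and identify canonical ones when group actions are given. In ergodic theory, factors are described by compact groups for \textit{simple} systems \cite{Veech1982, delJunco1987}, and factors of products have been studied under disjointness hypotheses \cite{Glasner2023}. Both hypotheses fail for a pair of hyperbolic toral automorphisms.

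In this work, we show that weak invariance accounts for joint reduction in two settings, where the group must be constructed and need not be transitive. After fixing notation (in Sec.~\ref{sec:prelim}), we treat topologically weakly mixing products (in Sec.~\ref{sec:mixing}), which need no inputs, invariant measure, or hyperbolicity. Theorem~\ref{thm:foliation} describes all of their smooth invariant foliations on an open dense set. Under compactness and a mild observability condition, Theorem~\ref{thm:compact} produces a compact group acting on the whole of each state space. Examples show that these results fail if weak invariance is replaced by classical invariance, or if mixing is dropped. We then treat complete, strongly accessible agents with independent inputs (in Sec.~\ref{sec:agents}). Theorem~\ref{thm:agents} classifies all of their closed reductions that leave the inputs unchanged, and gives a converse to the error reduction of \cite{WLvG}. We close (in Sec.~\ref{sec:conclusion}) by noting what these results leave open.

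\section{Mathematical Preliminaries}
\label{sec:prelim}

Manifolds are smooth ($C^\infty$), Hausdorff, second countable, and without boundary. State spaces are connected. Distributions are smooth and have constant rank.

\subsection{Systems and Their Products}

Fix a group $\Gamma$ of ``times''. A \textit{system} on $M$ is a homomorphism $\Gamma \to \Diff(M)$, written $t \mapsto f^t$. Diffeomorphisms correspond to $\Gamma = \Z$ and flows to $\Gamma = \R$. A complete control system is also an example, where $\Gamma$ is the free product of one copy of $\R$ for each input value. An object is \textit{invariant} if it is preserved by every $f^t$.

Given systems $f_i$ on $M_i$ for $i = 1, \dots, N$, with $N \geq 2$, their \textit{product} is $f^t = f_1^t \times \dots \times f_N^t$ on $M = M_1 \times \dots \times M_N$. We write $M_{-i} = \prod_{j \neq i} M_j$ and $x = (x_i, x_{-i})$, and we regard $\T_{x_i} M_i$ as a subspace of $\T_x M$. A set $M_i \times \{x_{-i}\}$ is a \textit{slice}.

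If $K$ is an involutive distribution on a manifold $U$, then $\X(U/K)$ denotes the Lie algebra of sections of $\T U / K$ whose local lifts $X$ satisfy $[X, K] \subseteq K$. Locally, these are the vector fields on the leaf space. If $K = 0$, this is just $\X(U)$.

\subsection{Weak Mixing}

A system is \textit{topologically transitive} if every nonempty open invariant set is dense. By Baire's theorem, the points with dense orbit are then dense. A system on $M$ is (topologically) \textit{weakly mixing} if the product of $k$ copies of it is topologically transitive for every $k$. For $\Gamma = \Z$ or $\R$, it suffices to check $k=2$ \cite{Furstenberg1967}. For these time groups, a product is weakly mixing if each subsystem is topologically mixing, or if each preserves a weakly mixing probability measure of full support.

If the product $M$ is weakly mixing, then every finite product of copies of the $M_i$ is topologically transitive, since it is a projection of some $M^k$. We use this throughout.

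\subsection{Weak Invariance}

Following \cite{WvG}, an action of a Lie group $G$ on $M$ is a \textit{weak symmetry} of $f$ if there are $\sigma^t \in \Aut(G)$ such that
\begin{equation}
    f^t(g \cdot x) = \sigma^t(g) \cdot f^t(x)
    \label{eq:weak}
\end{equation}
for all $t$, $g$, and $x$. Classical invariance is the case $\sigma^t = \id_G$. For flows and effective actions of connected groups, $\sigma^t$ is the flow of a group linear vector field, and \eqref{eq:weak} is equivalent to weak invariance of the generating vector field \cite[Props.~2--3, Thm.~1]{WvG}.

\begin{definition}
A \textit{shared weak symmetry} of $f_1, \dots, f_N$ consists of actions of one Lie group $G$ on all the $M_i$, each satisfying \eqref{eq:weak} with the same automorphisms $\sigma^t$.
\end{definition}

The diagonal action is then a weak symmetry of the product, so the product descends to $M/G$. Our aim is to reverse this implication.

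\subsection{Groups and Quotients}

We rely on four classical results.

\begin{fact}[{cf. \cite[Sec.~2.8]{BCR}}]
\label{fact:semialgebraic}
The closure of an orbit of $\mathrm{GL}_n(\R)$ in a product of Grassmannians of $\R^n$ is semialgebraic of dimension at most $n^2$. In particular, it contains no smooth submanifold of larger dimension.
\end{fact}

\begin{fact}[\cite{Palais1957}]
\label{fact:palais}
The flows of a finite-dimensional Lie algebra of vector fields on a compact manifold generate a connected Lie group, which acts smoothly with precisely those vector fields as its infinitesimal generators.
\end{fact}

\begin{fact}[{\cite[Ch.~V]{MZ}}]
\label{fact:MZ}
A locally compact group acting continuously and effectively by diffeomorphisms of a connected manifold is a Lie group, and the action is smooth.
\end{fact}

\begin{fact}[\cite{Sussmann1975}]
\label{fact:sussmann}
Suppose that a closed equivalence relation on a connected manifold is preserved by the flows of a family of complete vector fields whose Lie algebra spans every tangent space. Then the quotient is a manifold, and the projection is a submersion.
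\end{fact}

\section{Reduction of Weakly Mixing Products}
\label{sec:mixing}

In this section, we first show that mixing prevents linear data attached to one subsystem from depending on the state of another. From this we construct a Lie algebra of weak symmetries, and then a compact group.

\subsection{An Independence Principle}

The following lemma plays recurrence against the tameness of algebraic group orbits. That idea underlies the rigidity theories of Zimmer \cite{Zimmer1984} and Gromov \cite{Gromov1988}.

\begin{lemma}
\label{lem:independence}
Consider systems on $X$ and $Y$ such that $X \times Y^k$ is topologically transitive for all $k$. Let $E$ be a vector bundle over an open invariant set $X_0 \subseteq X$, on which $\Gamma$ acts by bundle automorphisms covering the dynamics. Let $s(x,y) \subseteq E_x$ be a smooth equivariant family of subspaces of fixed dimension, defined on an open invariant set $D \subseteq X_0 \times Y$. Then $s(x,y) = s(x,y')$ whenever both sides are defined. The same holds for smooth equivariant families of endomorphisms of $E_x$.
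\end{lemma}

\begin{proof}
Let $n$ be the rank of $E$ and $k = n^2+1$. Choose a nonempty open box $P \times R \subseteq D$ with $R$ connected and $E$ trivial over $P$. In a trivialization,
\begin{equation*}
    S(x, y_1, \dots, y_k) = \big(s(x,y_1), \dots, s(x,y_k)\big)
\end{equation*}
maps $P \times R^k$ into a product of Grassmannians of $\R^n$. Choose $p \in P \times R^k$ with dense orbit in $X \times Y^k$. Whenever $f^t(p) \in P \times R^k$, a single matrix carries all $k$ entries of $S(p)$ to those of $S(f^t(p))$. By continuity, the image of $S$ lies in the closure of one $\mathrm{GL}_n(\R)$-orbit.

If the derivative of $s$ in $y$ were nonzero at some $(x,y) \in P \times R$, then $S$ would have rank at least $k$ at $(x,y,\dots,y)$. Its image would contain a $k$-dimensional submanifold, contrary to Fact~\ref{fact:semialgebraic}. Hence $s(x,y) = s(x,y')$ on $P \times R^2$. By equivariance, this equality holds on all translates of $P \times R^2$, whose union is dense in $X \times Y^2$. By continuity, it holds wherever both sides are defined. For endomorphisms, apply the result to their graphs in $E \oplus E$.
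\end{proof}

\subsection{Invariant Foliations}

One can build an invariant foliation of a product by first foliating each subsystem, and then adding the orbits of a weak symmetry shared by the leaf spaces. Our first theorem shows that, generically, there is no other way.

\begin{theorem}
\label{thm:foliation}
Let the product $f$ be weakly mixing, and let $F$ be an invariant involutive distribution on a nonempty open invariant set $\Omega \subseteq M$. Then there exist open dense invariant sets $U_i \subseteq M_i$, invariant involutive distributions $K_i$ on $U_i$, a finite-dimensional Lie algebra $\g$, automorphisms $\sigma^t$ of $\g$, and homomorphisms $\rho_i : \g \to \X(U_i/K_i)$ with the following properties.
\begin{enumerate}
    \item[(a)] For all $i$, $t$, and $\xi \in \g$,
    \begin{equation}
        (f_i^t)_* \, \rho_i(\xi) = \rho_i(\sigma^t \xi).
        \label{eq:infinitesimal_weak}
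    \end{equation}
    \item[(b)] For all $x$ in an open dense invariant subset of $\Omega \cap \prod_i U_i$, we have $F(x) \cap \T_{x_i} M_i = K_i(x_i)$, and
    \begin{equation*}
        \xi \mapsto \big(\rho_1(\xi)(x_1), \dots, \rho_N(\xi)(x_N)\big)
    \end{equation*}
    is an isomorphism from $\g$ onto $F(x) / \bigoplus_i K_i(x_i)$.
\end{enumerate}
\end{theorem}

Note that \eqref{eq:infinitesimal_weak} is the infinitesimal form of \eqref{eq:weak}, with automorphisms that depend neither on the state nor on the subsystem.

\begin{proof}
\textit{Step 1: Individual foliations.}
For each $i$, the set on which $F \cap \T M_i$ has minimal dimension is nonempty, open, and invariant, hence dense. Replace $\Omega$ by the intersection of these sets, and let $U_i$ be its projection to $M_i$. By Lemma~\ref{lem:independence} with $X = M_i$ and $Y = M_{-i}$, the space $F(x) \cap \T_{x_i} M_i$ depends only on $x_i$. It defines an invariant distribution $K_i$ on $U_i$. The bracket of two sections of $K_i$ lies in both $F$ and $\T M_i$, so $K_i$ is involutive.

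Let $E_i = \T U_i / K_i$, and let $\bar F = F / \bigoplus_i K_i \subseteq \bigoplus_i E_i$ have rank $d$. Since $F$ contains every $K_j$ and $F \cap \T M_i = K_i$, we have $\bar F \cap E_i = 0$.

\textit{Step 2: A transport rule.}
The projection of $\bar F(x)$ to $\bigoplus_{j \neq i} E_j$ is therefore injective. Its image depends only on $x_{-i}$, by Lemma~\ref{lem:independence} with $X = M_{-i}$ and $Y = M_i$. Thus, if $x, y \in \Omega$ and $x_{-i} = y_{-i}$, there is a unique isomorphism $\bar F(x) \to \bar F(y)$ that leaves all components other than the $i$th unchanged.

Let $\Lambda$ be the set of pairs $(y,x)$ such that
\begin{equation*}
    (y_1, \dots, y_i, x_{i+1}, \dots, x_N) \in \Omega \quad \text{for } i = 0, \dots, N.
\end{equation*}
This set is open and invariant and contains the diagonal of $\Omega$, so it is dense in $M^2$. Composing the $N$ isomorphisms along this chain of points gives a smooth equivariant family
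\begin{equation*}
    \Pi(y,x) : \bar F(x) \to \bar F(y), \qquad (y,x) \in \Lambda.
\end{equation*}
If $y_i = x_i$, the $i$th step is trivial, so $\Pi(y,x)$ preserves the $i$th component. In particular, $\Pi(x,x) = \id$.

Now apply Lemma~\ref{lem:independence}, with $X = M$ and $Y = M^2$, to the endomorphism $\Pi(z,x)^{-1} \Pi(z,y) \Pi(y,x)$ of $\bar F(x)$. It must equal its value at $y = z = x$, and so
\begin{equation}
    \Pi(z,y) \, \Pi(y,x) = \Pi(z,x)
    \label{eq:cocycle}
\end{equation}
whenever all three pairs lie in $\Lambda$.

\textit{Step 3: Separation of variables.}
Consider tuples $\xi = (\xi_1, \dots, \xi_N)$, where $\xi_i$ is a smooth section of $E_i$ over an open dense subset of $U_i$. We identify two sections if they agree where both are defined, so each has a maximal domain. Let $\g$ be the vector space of tuples for which
\begin{equation*}
    \xi(x) := \big(\xi_1(x_1), \dots, \xi_N(x_N)\big) \in \bar F(x)
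\end{equation*}
at every $x \in \Omega$ where $\xi$ is defined. We claim that $\dim \g = d$.

By the construction of $\Pi$, any $\xi \in \g$ defined at $x$ and $y$ satisfies $\xi(y) = \Pi(y,x) \xi(x)$ if $(y,x) \in \Lambda$. Since $\Lambda$ is open and dense, the open set $\Lambda_x = \{y : (y,x) \in \Lambda\}$ is dense for a residual set of $x$. Given $d+1$ elements of $\g$, choose such an $x$ at which all are defined. Some nontrivial combination vanishes at $x$, and hence on a dense set. Thus $\dim \g \leq d$.

Conversely, fix $x$ with $\Lambda_x$ dense. For $v \in \bar F(x)$, define $s(y) = \Pi(y,x) v$ on $\Lambda_x$. By \eqref{eq:cocycle}, the $i$th components satisfy $s_i(z) = s_i(y)$ whenever $y, z \in \Lambda_x$, $y_i = z_i$, and $(z,y) \in \Lambda$. The pairs in $\Lambda$ with $y_i = z_i$ form a nonempty open invariant subset of $M_i \times M_{-i}^2$, which is therefore dense. By continuity, the condition $(z,y) \in \Lambda$ can be dropped. Thus $s_i(y)$ depends only on $y_i$, and $s \in \g$. This proves the claim, and shows that evaluation $\g \to \bar F(y)$ is bijective for $y \in \Lambda_x$.

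\textit{Step 4: Automorphisms and brackets.}
The definition of $\g$ is invariant, so $\sigma^t = (f^t)_*$ maps $\g$ onto itself. Shrink $U_i$ to the common maximal domain of all $\xi_i$ with $\xi \in \g$. This set is invariant, and it is open and dense since $\g$ has a finite basis. Setting $\rho_i(\xi) = \xi_i$ gives (a). The set on which evaluation is bijective is nonempty, open, and invariant, which gives (b).

It remains to check that $\g$ is a Lie algebra. For $\xi \in \g$, choose local lifts $\tilde \xi_i$ to vector fields on $U_i$, so that $\tilde \xi = \sum_i \tilde \xi_i$ is a local section of $F$. For any local section $Y$ of $K_i$,
\begin{equation*}
    [\tilde \xi_i, Y] = [\tilde \xi, Y] \in F \cap \T M_i = K_i.
\end{equation*}
This holds on a dense subset of $U_i$, hence throughout, and so $\xi_i \in \X(U_i/K_i)$. For $\xi, \eta \in \g$, the field $\sum_i [\tilde \xi_i, \tilde \eta_i] = [\tilde \xi, \tilde \eta]$ lies in $F$. Thus $\g$ is closed under componentwise brackets, which $\sigma^t$ preserves.
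\end{proof}

Recovering a diagonal Lie algebra by separation of variables has a precedent in the theory of Darboux integrable systems \cite{AFV2009}. There it results from an ample supply of first integrals, whereas here it results from mixing.

\subsection{Outputs on Compact State Spaces}

Let $h : M \to \R^p$ be any smooth output. Two states $x,y$ are \textit{indistinguishable} if $h(f^t(x)) = h(f^t(y))$ for all $t \in \Gamma$. The unobservable subspace at $x$ is
\begin{equation*}
    F_h(x) = \textstyle\bigcap_{t \in \Gamma} \ker \diff (h \circ f^t)_x,
\end{equation*}
whose dimension may vary. This setting includes every \textit{smooth reduction}, by which we mean a smooth map $q : M \to Q$ satisfying $q \circ f^t = \bar f^t \circ q$ for some system $\bar f$ on $Q$. Indeed, after embedding $Q$ in $\R^p$, the indistinguishability classes are the fibers of $q$, and $F_q = \ker \diff q$.

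\begin{definition}
An output $h$ \textit{retains each subsystem} if, for every $i$, there is at least one $a \in M_{-i}$ such that
\begin{equation}
    F_h(x_i, a) \cap \T_{x_i} M_i = 0 \quad \text{for all } x_i \in M_i.
    \label{eq:retains}
\end{equation}
\end{definition}

This is the observability rank condition for subsystem $i$ when the others start from the known state $a$. For a smooth reduction, it asks only that $q$ be an immersion on one slice in each direction.

\begin{theorem}
\label{thm:compact}
Let each $M_i$ be compact, let the product $f$ be weakly mixing, and let $h$ be a smooth output that retains each subsystem. Then $f_1, \dots, f_N$ have a shared weak symmetry by a compact connected Lie group $G$ such that:
\begin{enumerate}
    \item[(a)] states in the same diagonal orbit are indistinguishable;
    \item[(b)] there is an open dense invariant set $O \subseteq M$ on which $G$ acts freely, and the indistinguishability class of each point of $O$ is a finite union of orbits.
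\end{enumerate}
If $\dim F_h$ is constant, then $O = M$. In particular, if $q : M \to Q$ is a smooth reduction that retains each subsystem and is a surjective submersion, then it is the projection $M \to M/G$ followed by a finite covering.
\end{theorem}

Theorem~\ref{thm:foliation} gives vector fields only on dense sets, and an orbit might a priori fill only part of a leaf. The next lemma, proved in the Appendix, removes the second difficulty.

\begin{lemma}
\label{lem:leaf}
Let a connected Lie group $G$ act on each $M_i$. Call $x \in M$ regular if, for every $i$, the diagonal action on $M_{-i}$ is locally free at $x_{-i}$, and suppose that regular points are dense. Let $F$ be an involutive distribution of rank $\dim G$, defined on an open $G$-invariant set $B \subseteq M$, that contains the tangent spaces of the orbits. Then the leaf through any regular point of $B$ is a single orbit.
\end{lemma}

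\begin{proof}[Proof of Theorem~\ref{thm:compact}]
For finite $S \subseteq \Gamma$, write $q_S = (h \circ f^t)_{t \in S}$. Let $d$ be the minimum of $\dim F_h$, and let $\Omega$ be the invariant set on which it is attained. Near each point of $\Omega$, some $q_S$ has constant rank $r = \dim M - d$ and kernel $F_h$. Thus $\Omega$ is open, $F_h$ is an involutive distribution on it, and Theorem~\ref{thm:foliation} applies.

Let $A_i$ be the set of $a \in M_{-i}$ satisfying \eqref{eq:retains}. For $a \in A_i$, compactness of $M_i$ gives a finite $S$ such that $q_S$ is an immersion on the slice through $a$ and on all nearby slices. Hence $A_i$ is open. It is also nonempty and invariant, so
\begin{equation*}
    A = \{x \in M : x_{-i} \in A_i \text{ for all } i\}
\end{equation*}
is open and dense. It follows that $K_i = 0$ and $\dim \g = d$.

\textit{Step 1: The action is global.}
Choose $a \in A_i \cap \prod_{j \neq i} U_j$, with $S$ as above. The field $\sum_j \rho_j(\xi)$ annihilates $q_S$ on a dense set, hence on all of $\prod_j U_j$. In terms of partial differentials at $(x_i, a)$, this says that
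\begin{equation*}
    \diff_i q_S \big(\rho_i(\xi)(x_i)\big) = - \textstyle\sum_{j \neq i} \diff_j q_S \big(\rho_j(\xi)(a_j)\big)
\end{equation*}
for $x_i \in U_i$. The right-hand side is smooth on all of $M_i$, and the injective bundle map $\diff_i q_S$ has a smooth left inverse. Thus $\rho_i(\xi)$ extends smoothly to $M_i$. The bracket relations and \eqref{eq:infinitesimal_weak} extend by continuity.

By Fact~\ref{fact:palais}, the fields $\sum_i \rho_i(\xi)$ generate a connected Lie group $G \subseteq \prod_i \Diff(M_i)$ of dimension $d$. Conjugation by $f^t$ carries the flow of $\xi$ to that of $\sigma^t \xi$, so it is an automorphism of $G$. Hence $G$ is a shared weak symmetry. Its generators annihilate every $h \circ f^t$, which proves (a).

\textit{Step 2: Points of $A$ have trivial stabilizer.}
Suppose that $g = (g_1, \dots, g_N)$ fixes $x \in A$. For each $i$, choose $S$ such that $q_S(\,\cdot\,, x_{-i})$ is an immersion. This map is locally injective and unchanged by $g_i$, so the fixed set of $g_i$ is open. The fixed set is also closed and contains $x_i$, so $g_i = \id$. Thus $g = e$. Moreover, a generator that vanishes at $x_{-i}$ has its value at $x$ in $F_h \cap \T M_i = 0$, and must therefore be zero. So all points of $A$ are regular in the sense of Lemma~\ref{lem:leaf}.

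\textit{Step 3: The group is compact.}
Choose $S$ such that $q = q_S$ has rank $r$ somewhere. If $\dim F_h$ is constant, compactness lets us choose $S$ so that $q$ has rank $r$ everywhere. Let $C$ be the compact set on which the rank of $q$ is less than $r$, and define the open $G$-invariant set
\begin{equation*}
    B = M \setminus q^{-1}\big(q(C)\big).
\end{equation*}
To see that $B$ is nonempty, choose a linear map $\ell$ into $\R^r$ such that $\ell \circ q$ is a submersion somewhere. By Sard's theorem, $\ell \circ q$ attains a regular value. The preimage of that value is a union of fibers of $q$ that miss $C$.

On $B$, the map $q$ has constant rank and kernel $F_h$. Its fibers there are compact submanifolds, each a finite union of compact leaves of $F_h$. By Lemma~\ref{lem:leaf} and Step 2, the leaf through any point of $A \cap B$ is a free orbit. Thus $G$ is diffeomorphic to that leaf, and is compact.

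\textit{Step 4: Every leaf in $B$ is a free orbit.}
Let $x, y \in B$ lie on the same leaf. Composing flows of local sections of $F_h$ gives a continuous map $\psi$, defined near $x$, that sends $x$ to $y$ and keeps each point on its leaf. Choose $x_n \in A \cap B$ converging to $x$. Then $\psi(x_n) = g_n \cdot x_n$ for some $g_n \in G$, and compactness gives $y \in G \cdot x$. Hence the leaf is an orbit.

Using a $G$-invariant metric, take a small disk $\Sigma$ through $x$ that is normal to this orbit and preserved by the stabilizer $G_x$. The map $q$ is injective on $\Sigma$, so $G_x$ fixes $\Sigma$ pointwise. The open set $G \cdot \Sigma$ meets $A$, so some point of $\Sigma$ has trivial stabilizer. Thus $G_x$ is trivial.

The indistinguishability class of $x \in B$ is $G$-invariant and lies in a fiber of $q$, so it is a finite union of orbits. These properties pass to the open dense set $O = \bigcup_t f^t(B)$, proving (b). If $\dim F_h$ is constant, then $C$ is empty and $O = M$. For a reduction that is a surjective submersion, the induced map $M/G \to Q$ is then a surjective local diffeomorphism of compact manifolds, hence a finite covering.
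\end{proof}

In particular, suppose that the joint dynamics of two copies of a weakly mixing system on a compact $n$-manifold reduce smoothly to dimension $2n-k$, retaining each copy. Then the system has a weak symmetry with orbits of dimension at least $k$, since $G$ acts locally freely at generic points of each copy. In the opposite direction, the absence of symmetry guarantees observability.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:compact}, suppose that all but at most one of the subsystems admit no nontrivial weak symmetry by a compact connected group. Then the output history determines every state in an open dense set up to finitely many possibilities.
\end{corollary}

\begin{proof}
For some $i$, the group $G$ acts trivially on $M_{-i}$. By Step 2 above, it also acts locally freely somewhere on $M_{-i}$, so it is trivial.
\end{proof}

Topology alone can supply the extra hypothesis. For example, a closed surface of negative Euler characteristic admits no nontrivial action of a compact connected Lie group.

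\subsection{The Role of the Hypotheses}

\begin{remark}[Classical invariance is not enough]
Let $L$ be a hyperbolic automorphism of $\R^2/\Z^2$. Then $q(x,y) = x - y$ is a reduction of $L \times L$ to which Theorem~\ref{thm:compact} applies, with $G = \R^2/\Z^2$ and $\sigma^t = L^t$. However, $L$ preserves no nonzero vector field. In continuous time, the sum of the unstable horocycle fields of two compact hyperbolic surfaces spans an invariant distribution for the product of their geodesic flows. Here Theorem~\ref{thm:foliation} gives $\g = \R$ and $\sigma^t = e^t$.
\end{remark}

\begin{remark}[Mixing cannot be dropped]
On two circles $\R/2\pi\Z$, let $\dot x = \dot y = 1$ and $q = x + y + \frac12 \sin(x-y)$. Then $\dot q = 2$, and $q$ is a diffeomorphism on every slice. The slope of $\ker \diff q$ is $-3$ at $(0,0)$ and $(\pi,\pi)$, but $-1/3$ at $(0,\pi)$ and $(\pi,0)$. So it is not a function of $x$ times a function of $y$, and no diagonal action generates the fibers, although every orbit of each subsystem is dense.
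\end{remark}

\begin{remark}[The finite ambiguity is real]
Let $L = \left(\begin{smallmatrix} 1 & 2 \\ 2 & 5 \end{smallmatrix}\right)$, which fixes $b = (\frac12, 0) \in \R^2/\Z^2$, and let $f_1 = f_2 = L \times L$. The free involution
\begin{equation*}
    \big((x_1,y_1),(x_2,y_2)\big) \mapsto \big((x_2, y_1 + b),(x_1, y_2 + b)\big)
\end{equation*}
commutes with the product. Its quotient map is a reduction that embeds every slice, but the involution does not act on the two subsystems separately.
\end{remark}

\section{Reduction of Independently Actuated Agents}
\label{sec:agents}

In this section, independent inputs take the place of mixing. They allow us to dispense with compactness and with smoothness of the reduction, and to capture discrete ambiguities as well.

An \textit{agent} is a family of complete vector fields $V_u$, $u \in \mathbb{U}$, on a state space $M$, satisfying the strong accessibility rank condition \cite{SJ1972}. That is, the brackets
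\begin{equation}
    [V_{u_1}, [\cdots, [V_{u_k}, V_u - V_{u'}] \cdots ]], \qquad k \geq 0,
    \label{eq:brackets}
\end{equation}
span every tangent space. Their linear span $\mathcal{L}_0$ is an ideal in the Lie algebra generated by the $V_u$. We write $\tau^u_t$ for the flow of $V_u$. A weak symmetry is \textit{autonomous} if all the flows $\tau^u$ satisfy \eqref{eq:weak} with one flow of automorphisms $\sigma^t$. This is the integrated form of an autonomous residual \cite{WLvG}.

\subsection{The Largest Autonomous Weak Symmetry}

Let $\Prop_t$ be the set of compositions of the flows $\tau^u$ whose durations (of either sign) sum to $t$. Then $\Prop_0$ is a normal subgroup of $\Prop = \bigcup_t \Prop_t$, and each $\Prop_t$ is a coset of it. Let $\hat G$ be the group of all bijections of $M$ that commute with $\Prop_0$.

\begin{proposition}
\label{prop:largest}
For any agent, $\hat G$ is a Lie group acting smoothly, freely, and properly, and it preserves every field in $\mathcal{L}_0$. It is an autonomous weak symmetry, and every autonomous weak symmetry acts through it.
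\end{proposition}

\begin{proof}
For $\psi \in \Prop$, the path $s \mapsto \psi \, \tau^u_s \tau^{u'}_{-s} \psi^{-1}$ lies in $\Prop_0$ and has initial velocity $\psi_*(V_u - V_{u'})$. Differentiating these velocities in the durations of $\psi$ yields the brackets \eqref{eq:brackets} up to sign, so the velocities span every tangent space. Fix $p \in M$, compose $\dim M$ such paths, and apply the inverse function theorem. We obtain a smooth family $\psi_y \in \Prop_0$, for $y$ near $p$, with $\psi_y(p) = y$ and $\psi_p = \id$. Thus $\Prop_0$ has open orbits and is transitive, so $\hat G$ acts freely. Each $g \in \hat G$ is smooth, since
\begin{equation}
    g(y) = \psi_y\big(g(p)\big).
    \label{eq:determined}
\end{equation}
It preserves the velocities above, and hence the fields in $\mathcal{L}_0$.

Suppose that $p_n \to p$ and $g_n(p_n) \to p'$, with $g_n \in \hat G$. By \eqref{eq:determined}, $g_n(p) \to p'$. By transitivity of $\Prop_0$, the $g_n$ converge pointwise to a map $g$ commuting with $\Prop_0$. By \eqref{eq:determined} at each base point, the convergence is locally uniform with all derivatives. Since it commutes with a transitive group, $g$ is surjective and has constant rank, so it is a local diffeomorphism. It is also injective: if $g(a) = g(b)$ with $a \neq b$, then for large $n$ the $g_n$-images of disjoint neighborhoods of $a$ and $b$ would both contain $g(a)$. Thus $g \in \hat G$.

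It follows that, in the compact-open topology, $\hat G$ acts properly and is homeomorphic to the closed set $\hat G \cdot p$. By Fact~\ref{fact:MZ}, it is a Lie group acting smoothly.

Define $\sigma^t(g) = \psi g \psi^{-1}$ for $\psi \in \Prop_t$. This does not depend on the choice of $\psi$, and lies in $\hat G$ because $\Prop_0$ is normal. It is smooth in $(t,g)$, since $\sigma^t(g)(p) = \tau^u_t \, g \, \tau^u_{-t}(p)$ and the orbit map is an embedding. So $\hat G$ is an autonomous weak symmetry. Finally, for any autonomous weak symmetry, applying \eqref{eq:weak} along a composition of total duration zero shows that the action commutes with $\Prop_0$.
\end{proof}

\subsection{Classification of Reductions}

Now consider agents on $M_1, \dots, M_N$, whose inputs are chosen independently.

\begin{definition}
A \textit{closed reduction} is an equivalence relation $\sim$ on $M = \prod_i M_i$ that is closed in $M^2$ and is preserved by $\tau^{u_1}_t \times \dots \times \tau^{u_N}_t$ for all $t \in \R$ and all $u_i \in \mathbb{U}_i$.
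\end{definition}

Examples include the fibers of any continuous map that carries trajectories to those of another complete control system with the same inputs. For analytic agents, they also include indistinguishability by an analytic output, by analytic continuation in the durations.

The proof of the next theorem adapts the argument of Goursat's lemma on subgroups of direct products, and is close in spirit to the uniqueness of minimal realizations \cite{Sussmann1977}.

\begin{theorem}
\label{thm:agents}
Let $\sim$ be a closed reduction of independently actuated agents. Then there are surjective submersions $\pi_i : M_i \to \bar M_i$ onto quotient agents, whose largest autonomous weak symmetries we denote by $(\hat G_i, \sigma_i^t)$, and a closed subgroup $G \subseteq \prod_i \hat G_i$ such that:
\begin{enumerate}
    \item[(a)] $G$ is preserved by $\prod_i \sigma_i^t$ for all $t$, and meets each factor $\hat G_i$ trivially;
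    \item[(b)] $x \sim y$ if and only if $(\pi_i(x_i))_i$ and $(\pi_i(y_i))_i$ lie in the same $G$-orbit.
\end{enumerate}
In particular, $G$ is a shared autonomous weak symmetry of the quotient agents, acting freely and properly on their product. The quotient agents and $G$ are uniquely determined by $\sim$. Conversely, any quotient agents and closed subgroup satisfying (a) define a closed reduction by (b).
\end{theorem}

\begin{proof}
Apply an element of $\Prop_{i,0}$ (the group $\Prop_0$ of agent $i$) while holding the other inputs constant. The other agents return to their initial states. Thus $\sim$ is preserved by each $\Prop_{i,0}$ separately, and so by the transitive group $\prod_i \Prop_{i,0}$.

Write $x_i \sim_i y_i$ if $(x_i, z) \sim (y_i, z)$ for some (equivalently, every) $z \in M_{-i}$. This is a closed equivalence relation preserved by the flows of agent $i$. By Fact~\ref{fact:sussmann}, it defines a submersion $\pi_i : M_i \to \bar M_i$, and the flows and the rank condition descend to $\bar M_i$. Changing one coordinate at a time shows that $\sim$ descends to a closed reduction on $\prod_i \bar M_i$. We may therefore assume that every $\sim_i$ is equality.

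Let $x \sim y$. If $\psi \in \Prop_{i,0}$ fixes $x_i$, then $(\psi(y_i), y_{-i}) \sim x \sim y$, so $\psi$ fixes $y_i$. By symmetry, $x_i$ and $y_i$ have the same stabilizer in $\Prop_{i,0}$. Hence
\begin{equation*}
    g_i\big(\psi(x_i)\big) := \psi(y_i), \qquad \psi \in \Prop_{i,0},
\end{equation*}
is a well-defined bijection, and belongs to $\hat G_i$. The element $g = (g_i)_i$ sends $x$ to $y$. By transitivity of $\prod_i \Prop_{i,0}$, it satisfies $g \cdot z \sim z$ for all $z$. Thus the classes of $\sim$ are the orbits of
\begin{equation*}
    G = \big\{ g \in \textstyle\prod_i \hat G_i : g \cdot z \sim z \text{ for all } z \in M \big\}.
\end{equation*}
This subgroup is closed because $\sim$ is closed. It is preserved by $\prod_i \sigma_i^t$ because $\sim$ is preserved by the flows. It meets $\hat G_i$ trivially because $\sim_i$ is equality.

Conversely, let $G$ be a closed subgroup satisfying (a). By Proposition~\ref{prop:largest}, it acts properly and the flows permute its orbits, so (b) defines a closed reduction. Since each $\hat G_j$ acts freely and $G \cap \hat G_i$ is trivial, the fibers of $\pi_i$ are the classes of $\sim_i$. Since $\prod_i \hat G_i$ acts freely, $G$ is determined by its orbits. This proves uniqueness.
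\end{proof}

\begin{remark}
For a controllable linear agent $\dot x = A_i x + B_i u$, the group $\hat G_i$ consists of all translations, and $\sigma_i^t = e^{t A_i}$. For two such agents, a connected $G$ satisfying (a) is the graph of an isomorphism between invariant subspaces that intertwines $A_1$ and $A_2$. This recovers the classical fact that a parallel connection of observable systems can lose observability only through a common eigenvalue (\textit{cf.} \cite{Gilbert1963}). A shared weak symmetry is thus the nonlinear counterpart of a common mode. By the cascade theorems of \cite{WvG, WLvG}, the dynamics that it hides are group affine in any local trivialization.
\end{remark}

\subsection{Tracking Error Dynamics}

A tracking problem involves two independently actuated copies of one agent on $M$, namely the plant and the reference. A useful reduced state must at least determine whether the two coincide. We therefore call a closed reduction of $M \times M$ a \textit{tracking reduction} if the diagonal is a union of classes.

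\begin{corollary}
\label{cor:tracking}
The tracking reductions of an agent are exactly the quotients by closed $\sigma$-invariant subgroups of $\hat G$, acting diagonally. The coarsest is the manifold $(M \times M)/\hat G$, of dimension $2 \dim M - \dim \hat G$.
\end{corollary}

\begin{proof}
If $x \sim_1 y$, then $(x,x) \sim (y,x)$, so $y = x$. The same holds for $\sim_2$, so neither copy is reduced individually. Each $(g_1,g_2) \in G$ preserves the diagonal, so $g_1 = g_2$. The converse is immediate from Theorem~\ref{thm:agents}.
\end{proof}

As an application, consider the aerial vehicle
\begin{equation}
\begin{aligned}
    \dot r &= v, & \dot v &= a R e_3 - \gamma e_3, \\
    \dot R &= R \omega^\times, & J \dot \omega &= J\omega \times \omega + \mu,
\end{aligned}
\label{eq:vehicle}
\end{equation}
with attitude $R \in \mathrm{SO}(3)$, gravity $\gamma$, positive definite inertia $J$, and inputs $(a, \mu)$ in a nonempty open subset of $\R^4$. The nine-dimensional group $\mathrm{SE}_2(3)$ acts by
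\begin{equation*}
\begin{aligned}
    (R_0, v_0, r_0) &\cdot (R,v,r,\omega) \\
    &= (R_0 R, \, R_0 v + v_0, \, R_0 r + r_0, \, \omega).
\end{aligned}
\end{equation*}
Substitution shows that this is an autonomous weak symmetry (\textit{cf.} \cite{WLvG}), where $c = \gamma (R_0 - I) e_3$ and
\begin{equation*}
    \sigma^t(R_0, v_0, r_0) = \big(R_0, \, v_0 + t c, \, r_0 + t v_0 + \tfrac12 t^2 c\big).
\end{equation*}

\begin{corollary}
The vehicle \eqref{eq:vehicle} is an agent with $\hat G = \mathrm{SE}_2(3)$. Its coarsest tracking reduction therefore has dimension fifteen.
\end{corollary}

\begin{proof}
For constant inputs, $|J\omega|$ grows at most linearly, so the vector fields are complete. Let $V_0$ be the drift. For constant $w \in \R^3$, define $Y_w = w \cdot \partial_\omega$ and $A_w = Rw \cdot \partial_v$. The fields $Y_w$ and $A_{e_3}$ lie in $\mathcal{L}_0$. So does $Z_w = [Y_w, V_0]$, which has attitude component $R w^\times$ and no $r$ or $v$ component. Since $[Z_{w'}, A_w] = A_{w' \times w}$, every $A_w$ lies in $\mathcal{L}_0$, as does
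\begin{equation*}
    C_w = [A_w, V_0] = Rw \cdot \partial_r - R(\omega \times w) \cdot \partial_v.
\end{equation*}
As $w$ runs over the standard basis, the twelve fields $Y_w, Z_w, A_w, C_w$ form a frame, which verifies the rank condition.

The $r$ component of $[C_w, V_0] \in \mathcal{L}_0$ is $-2R(\omega \times w)$. Its coefficients along $C_{e_1}, C_{e_2}, C_{e_3}$ in this frame are thus the entries of $-2\,\omega \times w$. Any $g \in \hat G$ preserves all fields in $\mathcal{L}_0$, so it preserves these coefficients for every $w$, and hence preserves $\omega$. The subgroup $\mathrm{SE}_2(3)$ is transitive on each level set of $\omega$, and $\hat G$ acts freely, so $g \in \mathrm{SE}_2(3)$. Corollary~\ref{cor:tracking} gives the dimension $24 - 9 = 15$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that weak invariance, introduced as a sufficient condition for reduction, is forced by joint reduction in two settings. For weakly mixing products, it generically describes every smooth invariant foliation modulo the individual foliations of the subsystems. If the state spaces are compact and the output retains each subsystem, it integrates to a compact group that explains generic indistinguishability up to finite ambiguity. For complete, strongly accessible agents with independent inputs, it describes all closed reductions modulo individual quotients, and determines the coarsest tracking reduction. In these settings, no further relaxation of symmetry can remove more dimensions. Our results do not cover reductions that also transform the inputs, or input-free systems that mix only on an attractor, and both cases merit further study.

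\appendix

Here we prove Lemma~\ref{lem:leaf}. Although the data are only smooth, each leaf is confined to a product of homogeneous spaces, on which the generators are analytic.

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Let $d = \dim G$, which we may assume is positive. We first show that $F$ is tangent to the orbits of $G^N$. Fix $y \in B$ and $i$. Keeping $y_i$ fixed, approximate $y_{-i}$ by points at which the action on $M_{-i}$ is locally free. At the resulting points of $B$, the diagonal orbits have dimension $d$, so $F$ equals their tangent space. The $i$th component of $F$ there lies in the fixed subspace $\T_{y_i}(G \cdot y_i)$. By continuity, the same holds at $y$.

Each local section of $F$ thus restricts to a vector field on every $G^N$-orbit. By uniqueness of integral curves, its flow stays in those orbits. So the leaf through a regular point $x \in B$ lies in
\begin{equation*}
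    Z = \textstyle\prod_i G \cdot x_i \cong \prod_i G / G_{x_i}.
\end{equation*}
This is a connected analytic manifold on which $G$ acts analytically, and $F$ restricts to a smooth distribution on $Z \cap B$.

We claim that the diagonal action is locally free at every $y \in Z \cap B$. Choose analytic product coordinates $z = (z_1, \dots, z_N)$ centered at $y$. Let $X_1, \dots, X_d$ be a basis of the diagonal generators, and write
\begin{equation*}
    X_1 \wedge \dots \wedge X_d = \delta \, \nu,
\end{equation*}
where $\nu$ is a smooth nonvanishing local section of $\bigwedge^d F$. We must show that $\delta(y) \neq 0$.

For each $i$, the action on $Z_{-i}$ is locally free at $x_{-i}$. By analyticity and connectedness, it is locally free on a dense subset of $Z_{-i}$. Hence some $d \times d$ minor of the matrix $[X_1 \cdots X_d]$, formed from rows outside the $i$th block, has a nonzero Taylor series $m_i$ at $y$. This series does not involve $z_i$, and it is divisible by the Taylor series of $\delta$.

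Suppose that $\delta(y) = 0$. Its Taylor series is then a nonzero nonunit in the unique factorization domain $\R[[z]]$, so it has a prime factor $p$. Write $m_i = p^k b$, with $k \geq 1$ and $p \nmid b$. For any coordinate derivative $\partial$ in the block $z_i$,
\begin{equation*}
    0 = \partial m_i = p^{k-1} \big(k \, b \, \partial p + p \, \partial b\big),
\end{equation*}
so $p$ divides $\partial p$. Since $i$ was arbitrary, $p$ divides all of its partial derivatives. But one of them is nonzero and vanishes to lower order than $p$, which is a contradiction.

Thus every orbit in the leaf through $x$ has dimension $d$ and is open in that leaf. Since the leaf is connected, it is a single orbit.
\end{proof}

\end{document}
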